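# One Gated MLP Suffices for Parallel Search with Continuous Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain of thought with continuous tokens (CoT2) lets a model carry many reasoning states in one vector. The main constructive result of Gozeten et al. (2026) is that a one-layer transformer can use this ability to solve the Minimum Non-Negative Sum (MNNS) problem, holding all $2^k$ partial sums of step $k$ in disjoint (sine, cosine) pairs. For $n$ inputs, their proof uses a router, $n$ arithmetic experts, and a nonlinear read-off network. We give a short proof with one attention head and one bilinear MLP. Interleaving the states makes every step the same map, and the ordinary output softmax selects the optimum. The model follows the CoT2 decoding rule exactly and returns the optimal signs along with their sum. We also give a short proof of their consistency and sample-complexity guarantees for multi-token sampling. Their variance factor $2-1/K$ is false beyond two steps, and we determine the sharp replacement.

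## 1 Introduction

A language model normally extends its chain of thought by sampling one token. In CoT2 (Gozeten et al., 2026), it instead appends the average of the token embeddings under its output distribution, which can keep several alternatives alive at once. The test case for this idea is MNNS: given $n$ integers, choose signs that make their sum non-negative and as small as possible.

Proposition 1 of Gozeten et al. shows that one transformer layer can enumerate all sign choices in parallel. Their construction writes the sums with the next input added, and then appends the sums with that input subtracted. The offset of the second list changes at each step, so each step gets its own expert. A further expert filters out negative sums and searches the rest. We show that this machinery is unnecessary.

- **One update for all steps.** We place the children of state $j$ in slots $2j$ and $2j+1$. This rule does not mention the step, so a single bilinear map replaces the router and the arithmetic experts.
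- **No read-off network.** When the output head scores tokens against their own embeddings, the stored states tie for the largest logit. The softmax therefore returns their uniform superposition. At the last step, a small linear term breaks the tie in favor of the optimum.
- **Sharp sampling bounds.** Tracing the ancestry of two sampled tokens proves the consistency and sample-complexity results of Gozeten et al. It also corrects the constant in their Proposition 3(ii).

Section 2 fixes the model, Section 3 states the results, and Section 4 discusses earlier work. All proofs are in Appendix A. The whole construction and proof of the main result is Appendix A.1.

## 2 Problem Setup

**Notation.** We identify $\mathbb C$ with $\mathbb R^2$, so $\operatorname{Re}(a\bar b)$ is the usual inner product. Complex numbers are only shorthand, and all weights are real. Write $\mathbb S_c(\boldsymbol\ell)=\operatorname{softmax}(c\boldsymbol\ell)$. Its limit $\mathbb S_\infty(\boldsymbol\ell)$ is the uniform distribution on the largest entries of $\boldsymbol\ell$.

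**The MNNS task.** Fix integers $n,S\ge1$. An instance is a list of integers $d_1,\dots,d_n$ whose signed partial sums all lie in $[-S,S]$. We index these sums, called *states*, by $s_{0,0}=0$ and

$$
s_{k,2j}=s_{k-1,j}+d_k,\qquad s_{k,2j+1}=s_{k-1,j}-d_k\qquad(0\le j<2^{k-1}). \tag{1}
$$

Thus the $k$ binary digits of the index of a state record its signs, with $0$ for plus and $1$ for minus. The goal is to find $s^{\rm opt}=\min\{s_{n,j}:s_{n,j}\ge0\}$. This exists because $\sum_k|d_k|$ is a final state.

**Trigonometric embeddings.** Put $Q=2S+1$ and fix $0<\omega\le2\pi/Q$. This includes the range $\omega<\pi/(2S)$ used by Gozeten et al. Let

$$e(s)=\exp(\mathrm i\omega s)=(\cos\omega s,\ \sin\omega s).$$

Distinct integers $s,s'\in[-S,S]$ satisfy $\omega\le\omega|s-s'|\le2\pi-\omega$, and hence

$$
\operatorname{Re}\big(e(s)\overline{e(s')}\big)\le\cos\omega<1. \tag{2}
$$

**The transformer.** Let $\mathbf x_1,\dots,\mathbf x_L\in\mathbb R^D$ be the tokens so far, with positional encodings added. A one-layer, one-head transformer computes

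$$
\mathbf h=\mathbf x_L+\sum_{r=1}^L\mathbb S_c\big((\mathbf x_L^\top\mathbf W\mathbf x_t)_{t\le L}\big)_r\,\mathbf W_v\mathbf x_r,\qquad
\mathbf g=\mathbf h+\operatorname{MLP}(\mathbf h),\qquad
\boldsymbol\alpha=\mathbb S_c(\mathbf U\mathbf g).
$$

Like Gozeten et al., we use saturated softmaxes ($c=\infty$) and a gated MLP,

$$\operatorname{MLP}(\mathbf h)=\mathbf W_3\big((\mathbf W_1\mathbf h+\mathbf b_1)\odot(\mathbf W_2\mathbf h+\mathbf b_2)\big).$$

Every polynomial map of degree at most two has this form, with one hidden unit per monomial. Appendix A.3 treats finite $c$.

**CoT2 decoding.** Let $\mathbf E$ be the embedding matrix and $\boldsymbol\alpha_k$ the output distribution at step $k$. Before the last step, the model appends the continuous token $\mathbf z_k=\mathbf E^\top\boldsymbol\alpha_k$. At the last step it samples a discrete token.

## 3 Theoretical Analysis

### 3.1 Solving MNNS with a Single MLP

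We divide the first $2^{n+1}$ coordinates into $2^n$ disjoint pairs, called *slots*. The vocabulary consists of the integer pairs $(j,s)$ with $0\le j<2^n$ and $|s|\le S$. The embedding of $(j,s)$ is $e(s)$ in slot $j$ and zero elsewhere. The prompt is

$$(0,d_1),\ \dots,\ (0,d_n),\ (0,0),$$

and $\mathbf z_0$ denotes the embedding of its last token.

**Proposition 1 (Solving MNNS).** *For all $n,S\ge1$, there is a one-layer, one-head transformer with a single gated MLP and $D=2^{n+1}+5$ that solves every instance in $n$ steps of CoT2 decoding. More precisely:*

1. *At step $k\le n$, slot $j$ of the block output $\mathbf g$ holds $2^{1-k}e(s_{k,j})$ for $j<2^k$, and the other slots are zero.*
2. *For $k<n$, the distribution $\boldsymbol\alpha_k$ is uniform on the $2^k$ tokens $(j,s_{k,j})$. Hence $\mathbf z_k$ holds $2^{-k}e(s_{k,j})$ in each slot $j<2^k$ and is zero elsewhere.*
3. *The final distribution $\boldsymbol\alpha_n$ is uniform on the tokens $(j,s^{\rm opt})$ with $s_{n,j}=s^{\rm opt}$.*

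Items 1 and 2 give the non-overlapping storage of all $2^k$ states asserted by Gozeten et al. Item 3 gives the optimal sum together with signs that attain it. For example, the inputs $2,1,4$ produce the lists

$$(2,-2),\qquad(3,1,-1,-3),\qquad(7,-1,5,-3,3,-5,1,-7).$$

The answer token is $(6,1)$, and $6=110_2$ encodes $-2-1+4=1$.

| | Gozeten et al. | Proposition 1 |
|---|---|---|
| Expanding the states | router and $n$ experts | one bilinear map |
| Selecting the optimum | extra expert with sigmoid and softmax gates | one linear term in the logits |
| Vector fed back | MLP output | $\mathbf E^\top\boldsymbol\alpha_k$ |
| Forward passes | $n+1$ | $n$ |
| Embedding dimension | $2^{n+1}+n+2$ | $2^{n+1}+5$ |

Proposition 1 uses a vocabulary of $2^nQ$ tokens. The original proof bypasses the vocabulary: it feeds back the MLP output, allows softmax gates inside the MLP, and ends by producing $e(s^{\rm opt})$. Our construction also works under these conventions.

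**Proposition 2 (Direct feedback).** *Suppose the block output is fed back directly and the MLP may contain one softmax gate. Then a one-layer, one-head transformer with $D=2^{n+1}+6$ and no routing stores $e(s_{k,j})$ in slot $j$ at step $k$, for all $k\le n$ and $j<2^k$. At step $n+1$ it outputs $e(s^{\rm opt})$ in a designated coordinate pair.*

### 3.2 Comparing Multi-Token Sampling to Discrete CoT

This subsection is independent of the construction. Fix a prompt and a chain length $m$, and write distributions as row vectors. We use Assumption 1 of Gozeten et al. in matrix form.

**Assumption 1.** There are row-stochastic matrices $\mathbf M_1,\dots,\mathbf M_{m-1}$ with the following property. If the token at step $t$ mixes the vocabulary with weights $\boldsymbol\beta$, then the next output distribution is $\boldsymbol\beta\mathbf M_t$, whatever the earlier tokens were.

Deterministic CoT2 decoding therefore produces $\boldsymbol\alpha_m=\boldsymbol\alpha_1\mathbf M_1\cdots\mathbf M_{m-1}$. *Multi-token sampling* (MTS) instead draws $K$ independent tokens from the current distribution and feeds back their average. It returns the empirical distribution of the $K$ tokens drawn at step $m$. Discrete CoT is the case $K=1$. Let $\hat{\boldsymbol\alpha}^{\rm MTS}$ be the average of $N$ independent MTS rollouts, and let $\hat{\boldsymbol\alpha}^{\rm disc}$ be the average of $NK$ independent discrete rollouts.

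**Proposition 3 (Consistency and sample complexity).** *Under Assumption 1, both estimators have mean $\boldsymbol\alpha_m$. Put*

$$V=1-\|\boldsymbol\alpha_m\|_2^2,\qquad C_{m,K}=\sum_{t=0}^{m-1}(1-1/K)^t\le\min(m,K).$$

*Then*

$$
\frac V{NK}=\mathbb E\|\hat{\boldsymbol\alpha}^{\rm disc}-\boldsymbol\alpha_m\|_2^2
\ \le\ \mathbb E\|\hat{\boldsymbol\alpha}^{\rm MTS}-\boldsymbol\alpha_m\|_2^2
\ \le\ C_{m,K}\frac V{NK}, \tag{3}
$$

*and the upper bound is attained when every $\mathbf M_t$ is the identity.*

*Moreover, $N\ge m/(K\epsilon^2\delta)$ rollouts give $\|\hat{\boldsymbol\alpha}^{\rm MTS}-\boldsymbol\alpha_m\|_2\le\epsilon$ with probability at least $1-\delta$. For $\delta\le1/4$, there is a model for which this guarantee requires $N\ge1/(32K\epsilon^2)$.*

This recovers Proposition 2 of Gozeten et al. For fixed $m$ and $\delta$, it also gives the worst-case rate $\Theta(K^{-1}\epsilon^{-2})$ of their Proposition 3(i).

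**Remark.** Their Proposition 3(ii) asserts the upper bound in (3) with $2-1/K=C_{2,K}$ for every $m$. By the equality case, this fails whenever $m\ge3$ and $K\ge2$. For instance, take $\boldsymbol\alpha_1=(\frac12,\frac12)$, identity transitions, $m=3$, $K=2$, and $N=1$. The mean squared error of MTS is $7/16$, while the asserted bound is $3/8$. Their variance calculation treats the $K$ tokens of a step as independent, but after the first step these tokens are only conditionally independent.

## 4 Related Work

Continuous reasoning comes in two main forms. COCONUT (Hao et al., 2024) feeds back hidden states, while CoT2 and Soft Thinking (Zhang et al., 2025) feed back mixtures of vocabulary embeddings. On the theoretical side, Zhu et al. (2025) solve graph reachability with a two-layer transformer that superposes reachable vertices. Suleymanzade et al. (2026) show that continuous tokens can carry a breadth-first search, and they evaluate MNNS experimentally. Yin and Gao (2026) simulate Turing machines with continuous feedback and several transformer blocks. These results do not give the one-layer MNNS statement, and we know of no proof of it other than the original.

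The closest work is that of Gozeten et al. (2026). From them we take the disjoint trigonometric slots, the positional retrieval of one input per step, and angle addition by a gated MLP. They in turn draw on Nanda et al. (2023) and Shazeer (2020). Our other ingredients are also familiar: list doubling for subset sums (Horowitz and Sahni, 1974), binary-tree indexing, sinusoidal positions (Vaswani et al., 2017), tied output embeddings (Press and Wolf, 2017), and tie-breaking by a small perturbation. What we add is that (1) interleaving removes the need for experts, and (2) one linear head both regenerates the superposition and selects its optimum.

The proof of Proposition 3 applies a classical argument. MTS is a Wright–Fisher population with mutation, and the probability that two ancestral lines stay apart is a basic calculation in that model (Wright, 1931; Kingman, 1982). The same method gives variance formulas for particle filters (Cérou et al., 2011; Lee and Whiteley, 2018).

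## 5 Conclusion

Parallel search for MNNS needs one lookup, one bilinear update, and the output softmax that CoT2 already contains. The dimension remains exponential, as it must when $2^n$ states occupy disjoint coordinates. As in the original, the result concerns expressivity in exact arithmetic and makes no claim about training.

## Appendix A: Theoretical Details

### A.1 Construction for the MNNS Task

Write a vector of $\mathbb R^D$ as

$$(\mathbf a,u,p,f)\in\mathbb C^{2^n}\times\mathbb C\times\mathbb C\times\mathbb R.$$

Its parts are the slots, a buffer, a position, and a last-step flag. The encoding of position $r$ is $\big(\mathbf 0,\,0,\,\exp(\mathrm i\pi r/n),\,\mathbf 1\{r=2n\}\big)$. Put $\lambda=2^{1-n}(1-\cos\omega)/Q$. The model has three parts.

- **Attention.** A query $(\mathbf a,u,p,f)$ gives the key $(\mathbf a',u',p',f')$ the score $-\operatorname{Re}(p\overline{p'})$. The value of that key is $(\mathbf 0,a'_0,0,0)$.
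- **MLP.** Set $\operatorname{MLP}(\mathbf a,u,p,f)=(\mathbf y-\mathbf a,0,0,0)$, so that the block output is $(\mathbf y,u,p,f)$, where
$$y_{2j}=a_ju,\qquad y_{2j+1}=a_j\bar u\qquad(0\le j<2^{n-1}). \tag{4}$$
- **Output head.** With $s\bmod Q\in\{0,\dots,Q-1\}$, the logit of token $(j,s)$ is
$$\ell_{j,s}=\operatorname{Re}\big(y_j\overline{e(s)}\big)-\lambda f\cdot(s\bmod Q). \tag{5}$$

In real coordinates the score is bilinear, the value and the logits are linear, and the MLP is quadratic. So this is a transformer in the sense of Section 2, and its weights do not depend on the instance.

**Proof of Proposition 1.** We use induction on $k$. Suppose $\mathbf z_{k-1}$ holds $2^{1-k}e(s_{k-1,j})$ in each slot $j<2^{k-1}$ and is zero elsewhere. This is true for $k=1$.

The query at step $k$ is $\mathbf z_{k-1}$, at position $n+k$. Its score at position $r\le n+k$ is $\cos(\pi(k-r)/n)$, which is largest only at $r=k$. Attention therefore sets $u=e(d_k)$ and leaves the slots unchanged. Since $e(s)u=e(s+d_k)$ and $e(s)\bar u=e(s-d_k)$, comparing (4) with (1) gives

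$$y_j=2^{1-k}e(s_{k,j})\quad(j<2^k),\qquad y_j=0\quad(j\ge2^k).$$

This is item 1.

Call the $2^k$ tokens $(j,s_{k,j})$ *reachable*. The first term of (5) equals $2^{1-k}$ on reachable tokens. By (2), it is at most $2^{1-k}\cos\omega$ on the other tokens with $j<2^k$. It is zero when $j\ge2^k$.

If $k<n$, then $f=0$, so the maximizers of (5) are exactly the reachable tokens. This proves item 2 and continues the induction.

If $k=n$, then $f=1$ and every slot is occupied. The penalty in (5) is non-negative and less than $\lambda Q=2^{1-n}(1-\cos\omega)$, so each reachable token still beats each unreachable one. The maximizers are thus the reachable tokens with the least value of $s\bmod Q$. This residue orders the integers of $[-S,S]$ as $0,1,\dots,S,-S,\dots,-1$, and the first reachable value in this order is $s^{\rm opt}$. This proves item 3. $\square$

### A.2 Direct Feedback

**Proof of Proposition 2.** Keep the attention head and the position coordinate $p$. Replace the flag by an answer coordinate $w\in\mathbb C$, which is zero in the prompt and in the positional encodings. Let the MLP, together with its residual connection, output $(\mathbf y,0,0,w)$, where $\mathbf y$ is given by (4) and

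$$w=\sum_j\mathbb S_\infty\Big(\operatorname{Re}\big(\mathbf a\,\overline{e(1/4)}\big)\Big)_j\,a_j .$$

No averaging now occurs between steps. The induction in A.1 therefore gives $y_j=e(s_{k,j})$ for $j<2^k$ at each step $k\le n$.

At step $n+1$, attention changes only $u$, so $a_j=e(s_{n,j})$. The gate gives slot $j$ the score $\cos(\omega(s_{n,j}-\frac14))$. Since $\omega(S+\frac14)<\pi$, it selects the sums closest to $\frac14$. A negative sum $s$ is never selected, because $-s$ is also a signed sum and is closer. Among non-negative integers, the distance to $\frac14$ is strictly increasing. Every selected slot thus holds $e(s^{\rm opt})$, and so does their average $w$. $\square$

### A.3 Finite Temperature

We check that the saturated models are the limits of the models with finite $c$. Call an error *negligible* if it is $O(\exp(-\gamma c))$ for some $\gamma>0$. Polynomial maps preserve negligible errors around a fixed input.

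Softmaxes do too. If $\boldsymbol\ell(c)-\boldsymbol\ell$ is negligible, then Lipschitz continuity of softmax gives

$$\|\mathbb S_c(\boldsymbol\ell(c))-\mathbb S_\infty(\boldsymbol\ell)\|\le O(c)\,\|\boldsymbol\ell(c)-\boldsymbol\ell\|+\|\mathbb S_c(\boldsymbol\ell)-\mathbb S_\infty(\boldsymbol\ell)\|,$$

and both terms are negligible.

A run consists of finitely many such operations, so all its vectors converge to their saturated values. There are finitely many instances for given $n$ and $S$. Hence one finite $c$ makes the most likely final token in Proposition 1 correct on all of them.

### A.4 Proof of the Consistency and Sample Complexity Results

**Proof of Proposition 3.** Rollouts are independent, so it suffices to prove unbiasedness and (3) for $N=1$.

By Assumption 1, each MTS token at step $t+1$ can be generated as follows. Choose a *parent* uniformly among the $K$ tokens of step $t$, and sample from the parent's row of $\mathbf M_t$. Draw all parent indices in advance and condition on them. Along each ancestral line, the tokens form the Markov chain with initial law $\boldsymbol\alpha_1$ and transitions $\mathbf M_t$.

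Let $\boldsymbol\xi_r$ be the one-hot vector of the $r$th final token minus $\boldsymbol\alpha_m$. Then $\mathbb E\boldsymbol\xi_r=\mathbf 0$ and $\mathbb E\|\boldsymbol\xi_r\|_2^2=V$. This proves unbiasedness. Applied to independent discrete rollouts, it also proves the equality in (3).

If the lines of $r$ and $r'$ are disjoint, their tokens are independent and $\mathbb E\langle\boldsymbol\xi_r,\boldsymbol\xi_{r'}\rangle=0$. If $r\ne r'$ and the lines meet, let $T$ be the token at their latest common ancestor. Given $T$, the two vectors are independent and identically distributed, so

$$\mathbb E\langle\boldsymbol\xi_r,\boldsymbol\xi_{r'}\rangle=\mathbb E\big\|\mathbb E[\boldsymbol\xi_r\mid T]\big\|_2^2\in[0,V].$$

For identity transitions this equals $V$.

The mean squared error is the average of $\mathbb E\langle\boldsymbol\xi_r,\boldsymbol\xi_{r'}\rangle$ over the parent indices and over independent uniform $r,r'\in\{1,\dots,K\}$. We have $r=r'$ with probability $1/K$. The two lines are disjoint at all $m$ steps with probability $(1-1/K)^m$. The error therefore lies between $V/K$ and

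$$\big(1-(1-1/K)^m\big)V=C_{m,K}V/K,$$

and identity transitions attain the upper value. This proves (3).

By Markov's inequality, the probability of an error larger than $\epsilon$ is at most $m/(NK\epsilon^2)$. This gives the sufficient number of rollouts.

For the lower bound, let $\boldsymbol\alpha_1$ and every transition row be $(\frac12,\frac12)$. The $L=NK$ final tokens are then independent fair bits. If $B$ is their sum, the error is $\sqrt2\,|B/L-\frac12|$. At most $1+\sqrt2\,\epsilon L$ values of $B$ give error at most $\epsilon$. Each has probability at most $2^{-L}\binom L{\lfloor L/2\rfloor}\le\min(\frac12,L^{-1/2})$. The success probability is thus at most $\frac12+\epsilon\sqrt{2L}$, and it can reach $\frac34$ only if $L\ge1/(32\epsilon^2)$. $\square$
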